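\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\def\Br{\operatorname{Br}}
\def\vol{\operatorname{vol}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Branch points and reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The scales at which clusters are born in the HDBSCAN hierarchies of a data set form an unlabelled set of numbers, which can be read from the branch point trees. For a homogeneous Poisson process in $\R^{n}$, $n \geq 3$, these numbers almost surely determine the whole data set up to isometry. In every sufficiently large dimension, a bounded number of the trees determines all but a fraction $\epsilon$ of a large random sample with probability at least $1-\epsilon$, if the sampling density is continuous and positive on a connected open set and vanishes elsewhere. If the density and its support are also bounded, this reconstruction takes polynomial time and needs polylogarithmically many digits of each number.
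\end{abstract}

\section*{Introduction}

How much of a data set can be recovered from the branch points of its cluster hierarchies?
\medskip

A data set is a subset $X \subset \R^{n}$ with finitely many points in each closed ball $B(x,s)$. For $x \in X$, write $\deg_{s}(x)$ for the number of other points of $X$ in $B(x,s)$. The degree Rips complex $L_{s,k}(X)$ of \cite{LW} has the points with $\deg_{s}(x) \geq k$ as vertices, and its simplices are the sets of vertices of diameter at most $s$.

For a fixed density parameter $k$, the pairs $(s,[x])$ with $[x] \in \pi_{0}L_{s,k}(X)$ form a poset $\Gamma_{k}(X)$, in which $(s,[x]) \leq (t,[x])$ for $s \leq t$. This is the hierarchy of the HDBSCAN algorithm \cite{CMS}. Jardine \cite{J} singles out the subposet $\Br_{k}(X)$ of branch points, at which a cluster is born or several clusters merge. He presents it as a compressed form of the hierarchy, and proves that it is stable for inclusions of finite data sets. Further stability theorems for degree Rips complexes appear in \cite{BL} and \cite{RS}.

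A stability theorem does not say what the compression loses, and it appears to lose almost everything. A branch point tree, as a poset with a scale function, has no coordinates, names of points or cluster sizes. The only positive scales in $\Br_{0}(X)$, for example, are the edge lengths of a minimal spanning tree. We show that the loss can be undone for random data when $k$ is allowed to vary.
\medskip

A {\it leaf} of $\Br_{k}(X)$ is a branch point at which a cluster is born, or equivalently a minimal element of $\Gamma_{k}(X)$. For $1 \leq K \leq \infty$, set
\begin{equation*}
\Lambda_{K}(X) = \{ s \ \vert\ \Br_{k}(X) \text{ has a leaf } (s,[x]) \text{ for some integer } 1 \leq k \leq K \}.
\end{equation*}
This is a bare set of at most $K|X|$ numbers, each of which is a distance between two points of $X$. They are the left endpoints of the barcodes of the modules $H_{0}L_{\ast,k}(X)$.

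Say that $X$ is {\it generic} if its coordinates are algebraically independent over $\mathbb{Q}$. All random data sets in this paper are almost surely generic. Section 1 describes a procedure, depending only on $n$, which takes a set $\Lambda$ of distances from a generic $X$ and produces isometric copies of certain subsets of $X$. We say that these subsets are {\it recovered} from $\Lambda$.

\begin{theorem}\label{th 1}
Suppose that $P$ is a homogeneous Poisson process in $\R^{n}$, where $n \geq 3$. Then almost surely all of $P$ is recovered from $\Lambda_{\infty}(P)$.
\end{theorem}

Say that a probability density $f$ on $\R^{n}$ is {\it admissible} if it is continuous and positive on a connected open set $U$, and vanishes off $U$. Gaussian mixtures and uniform densities on bounded domains are examples. A {\it sample} is a set of $N$ independent points with density $f$. The main result is the following:

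\begin{theorem}\label{th 2}
There is a number $n_{0}$ such that, for all $n \geq n_{0}$ and $\epsilon > 0$, there is a $K = K(n,\epsilon)$ with the following properties. Suppose that $X$ is a sample from an admissible density $f$ on $\R^{n}$, with $N$ sufficiently large in terms of $f$ and $\epsilon$. Then, with probability at least $1-\epsilon$:
\begin{itemize}
\item[1)] A subset of $X$ with at least $(1-\epsilon)N$ points is recovered from $\Lambda_{K}(X)$.
\item[2)] If $f$ and $U$ are bounded, an isometric copy of such a subset is computed, to within $1/N$ at each point, from $N$ and $O(\log^{2}N)$ binary digits of each member of $\Lambda_{K}(X)$. The running time is polynomial in $N$ for fixed $n$.
\end{itemize}
\end{theorem}

The number of trees depends on neither $N$ nor $f$. Every generic data set with the same first $K$ trees contains a copy of the same $(1-\epsilon)N$ points. If all of the trees are used, the recovered fraction tends to $1$ in probability. For a fixed $K$, some positive fraction is lost on average, by the Remark at the end of the paper.

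There is a local statement in all dimensions $n \geq 3$:

\begin{theorem}\label{th 3}
For all $n \geq 3$, $j \geq 1$ and $\epsilon > 0$ there is a $K$ such that the following holds with probability at least $1-\epsilon$, for a sufficiently large sample $X$ from any admissible density on $\R^{n}$. For all but $\epsilon N$ points $y \in X$, some subset recovered from $\Lambda_{K}(X)$ contains $y$ and its $j$ nearest neighbours.
\end{theorem}

The values of $n_{0}$ and $K$ that come from the proofs are enormous, and the algorithm is not a practical one. We do not know if Theorem \ref{th 2} holds for $3 \leq n < n_{0}$, and we prove nothing for $n \leq 2$.
\medskip

These results belong to the inverse theory of persistence, which is surveyed in \cite{OS}. The closest earlier work is that of Beers, Harrington, Leygonie, Lim and Theran \cite{BHLLT}. They form the graph of pairs whose lengths are endpoints of Vietoris-Rips bars, and show that the barcodes identify a generic data set if this graph is globally rigid. We adopt their point of view. Rigidity is a hypothesis in \cite{BHLLT}, and our task is to prove it, for the graph that comes from the leaves. The inverse theorems of \cite{SWB} use the barcodes of many labelled subsets of the data, while \cite{HTT} studies multiparameter filtrations of a fixed complex. We know of no earlier reconstruction of a large random sample from the cluster hierarchies of that sample alone.

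The algebraic tools are known. Recognition of a simplex from unlabelled distances is due to Boutin and Kemper \cite{BK} and to Gkioulekas, Gortler, Theran and Zickler \cite{GGTZ}. The closure operation of Section 1 is the graph bootstrap percolation of Bollob\'as, which is applied to independently revealed distances in \cite{BPPRS}.
\medskip

The new ingredient is a description of the leaves. A point whose degree is locally maximal usually stays maximal over an interval of scales, so that the leaves record its distance to every point in a spherical shell (Section 2). Every data point lies in many such shells, and two shells that cross contain a small rigid set which fixes the distance between their centres (Section 3). In high dimensions, crossing shells of a single size are common (Section 4), and a percolation argument carries distances across the sample (Section 5).

\section{Leaves and trilateration}

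Suppose from now on that $n \geq 3$.

A point $x \in X$ {\it leads at $s$} if $\deg_{s}(x) > \deg_{s}(z)$ for all other points $z$ of $X$ in $B(x,s)$. This condition depends only on $X \cap B(x,2s)$. A pair $\{x,y\}$ is a {\it leading edge of degree $k$} if $x$ leads at $s = |x-y|$ and $\deg_{s}(x) = k$.

\begin{lemma}\label{lem lead}
The length $s$ of a leading edge $\{x,y\}$ of degree $k$ is in $\Lambda_{k}(X)$.
\end{lemma}

\begin{proof}
The point $x$ is an isolated vertex of $L_{s,k}(X)$. It is not a vertex at any smaller scale, since $|x-y| = s$. Thus $(s,[x])$ is a leaf.
\end{proof}

Let $G_{K}(X)$ be the graph on $X$ whose edges are the pairs with length in $\Lambda_{K}(X)$. For a ball $B$, let $G_{K}(X,B)$ be the subgraph of leading edges of degree at most $K$ for which $B(x,2s) \subset B$. Its edges depend only on $X \cap B$.

A clique is a set of pairwise adjacent vertices. Given a graph $G$, form $G^{(1)}$ by adding an edge between any two vertices which are adjacent to all members of a common clique of size $n+1$. Iteration gives graphs $G^{(r)}$. We use the following property repeatedly:
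\begin{itemize}
\item[$(\ast)$] If two cliques of $G$ share at least $n+1$ vertices, then their union is a clique of $G^{(1)}$.
\end{itemize}
The {\it star} of a clique of size $n+1$ is the union of the cliques of size $n+2$ that contain it. Every clique of size at least $n+2$ lies in a star.

An array of distinct positive numbers $s_{ij}$, $0 \leq i < j \leq n+1$, is {\it flat} if the Cayley-Menger determinant of the squares $s_{ij}^{2}$ vanishes. The next result is proved in \cite{GGTZ}, using \cite{BK}; see Section 2.1 of the arXiv version of \cite{GGTZ}.

\begin{lemma}\label{lem flat}
Suppose that $X \subset \R^{n}$ is generic, and that the $s_{ij}$ are distinct distances between points of $X$. Then the array is flat if and only if there are points $x_{0}, \dots, x_{n+1} \in X$ with $s_{ij} = |x_{i}-x_{j}|$ for all $i<j$.
\end{lemma}

\begin{lemma}\label{lem decode}
Suppose that $G$ is a graph on a generic data set. The set of edge lengths of $G$ determines the set of edge lengths of each $G^{(r)}$, and an isometric copy of each non-empty star of $G^{(r)}$.
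\end{lemma}

\begin{proof}
Distinct pairs have distinct lengths. By Lemma \ref{lem flat}, the flat arrays of edge lengths of $G$ therefore correspond to the ordered cliques of size $n+2$. Two such arrays agree for $i,j \leq n$ exactly when the cliques have the form $(x_{0},\dots,x_{n},y)$ and $(x_{0},\dots,x_{n},y')$.

The Gram matrix $M$ of the vectors $x_{i}-x_{0}$, $1 \leq i \leq n$, is invertible. Its entries, and those of the vector $\beta(y) = (\langle y-x_{0},x_{i}-x_{0} \rangle)$, are linear in the known squared lengths. A factorization $M = R^{\top}R$ gives orthonormal coordinates $(R^{\top})^{-1}\beta(y)$ for all points $y$ of the star. In particular,
\begin{equation}\label{eq tri}
|y-y'|^{2} = (\beta(y)-\beta(y'))^{\top}M^{-1}(\beta(y)-\beta(y')).
\end{equation}
This gives the edge lengths of $G^{(1)}$, and one repeats the construction.
\end{proof}

The subsets recovered from $\Lambda_{K}(X)$ are, by definition, the non-empty stars of the graphs $G_{K}(X)^{(r)}$. The procedure needs some cliques to get started.

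\begin{lemma}\label{lem seed}
There is a finite set $S$ in the interior of $B(0,0.1)$ such that every sufficiently small perturbation of $S$ has a clique of $n+1$ points joined by leading edges.
\end{lemma}

\begin{proof}
Start with one point $x_{0}$. Suppose that a set $S$ with a clique $x_{0},\dots,x_{j}$ has been built, and shrink it into $B(0,0.01)$. Adjoin a unit vector $x_{j+1}$ and a set $S' \subset B(1.8\,x_{j+1},0.01)$ with $|S'| = |S|$. The old leading edges survive.

If $y \in S$ and $s = |x_{j+1}-y|$, then $\deg_{s}(x_{j+1}) \geq |S|+1$. No point of $S$ is within $s$ of $S'$, so all other points have degree at most $|S|$. Thus $\{x_{j+1},y\}$ is a leading edge for all $y \in S$. Small perturbations do not affect this argument. Stop at $x_{n}$, and shrink once more.
\end{proof}

Fix such a set $S$, and write $m = |S|$. A ball $B(z,\rho)$ is a {\it seed} for $X$ if $X \cap B(z,\rho) = z + \rho\tilde{S}$ for one of these perturbations $\tilde{S} \subset B(0,0.1)$. Points outside the ball do not affect the leading edges of $z + \rho\tilde{S}$. A seed therefore contains a clique of size $n+1$, made of leading edges of $X$ of degree at most $m$.

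\section{Peaks and hubs}

Let $P$ be a Poisson process of intensity $1$ in $\R^{n}$. Leading edges are preserved by similarities, so this normalization is harmless. The {\it intensity} of a stationary random family is its mean number of members per unit volume. We use the Mecke formula \cite{LP}, which computes the expectation of a sum over tuples of distinct points of $P$ by adding a tuple of fixed points to $P$ and integrating over their positions.

In this section and the next, $c$ and $C$ are positive constants which may depend on $n$ and may change from line to line.

Suppose that $t$ is large. A data point $x$ is
\begin{itemize}
\item[1)] a {\it peak at $t$} if $\deg_{t}(x) \geq \deg_{t}(y)$ for all data points $y \in B(x,t+1)$;
\item[2)] a {\it hub at $t$} if $\deg_{s}(x) > \deg_{s}(y)$ for all other data points $y \in B(x,t+1)$ and all $s$ with $t \leq s \leq t + (\log t)^{-8}$.
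\end{itemize}
Both conditions depend only on the data in $B(x,3t)$. A hub is a peak, and two hubs at $t$ are more than $t$ apart. A hub $x$ at $t$ is joined by a leading edge to every data point $y$ with $t \leq |x-y| \leq t + (\log t)^{-8}$.

Write $\pi(t)$ and $\lambda(t)$ for the intensities of the peaks and the hubs of $P$ at $t$, respectively. We compare them by a perturbation which barely changes the law of $P$, in the spirit of Chatterjee \cite{Ch}.

\begin{lemma}\label{lem hub}
As $t \to \infty$, we have $ct^{-n} \leq \lambda(t) \leq Ct^{-n}$ and $\pi(t) - \lambda(t) = o(t^{-n})$.
\end{lemma}

\begin{proof}
The separation of hubs gives $\lambda(t) \leq Ct^{-n}$. A Poisson process of intensity $1$ on a flat torus of side $7t$ has $(7t)^{n}\pi(t)$ peaks on average, and it has a peak whenever it is non-empty. Thus $\pi(t) \geq ct^{-n}$.

Say that a quantity is negligible if it decays faster than every power of $t$. It suffices to show that $\lambda(t) \geq (1-o(1))\pi(t)$ up to a negligible term. By the Mecke formula, $\pi(t)$ and $\lambda(t)$ are the probabilities that $0$ is a peak and a hub of $P \cup \{0\}$.

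Set $\ell = \log t$, $w = 1/\ell$ and $P' = P \setminus B(0,w)$. Let $F(a)$ be the set of configurations $\xi$ outside $B(0,w)$ such that, in $\xi \cup \{0\}$,
\begin{equation*}
\deg_{t}(0) \geq \deg_{t}(y) + a \quad \text{for all } y \in \xi \cap B(0,t+1).
\end{equation*}
The ball $B(0,w)$ contains more than $\ell$ points with negligible probability, so that $\PP(P' \in F(-\ell)) \geq \pi(t)$ up to a negligible term.
\smallskip

\noindent
1)\ The layer $E = \{ t < |z| \leq t + w/5 \}$ has volume $V \asymp t^{n-1}/\ell$. Form $Q$ from $P'$ by deleting each point in $E$ independently with probability $\eta = \ell^{-2}V^{-1/2}$. The mean number of deleted points is
\begin{equation*}
g = \eta V \asymp t^{(n-1)/2}\ell^{-5/2}.
\end{equation*}
The deletion does not change $\deg_{t}(0)$. If $w \leq |y| \leq t+1$, and $z \in E$ makes an angle of at most $30^{\circ}$ with $y$, then
\begin{equation*}
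|z-y|^{2} \leq (t+w/5)^{2} - |y|(\sqrt{3}\,t - |y|) \leq (t+w/5)^{2} - 0.7\,tw \leq t^{2}.
\end{equation*}
Fix finitely many open cones such that every circular cone of half-angle $30^{\circ}$ contains one of them. Outside an event of negligible probability, each of them contains at least $2cg$ deleted points, and then $\deg_{t}(y)$ drops by at least $2cg$ for all such $y$. Since $\ell = o(g)$, we have $\PP(Q \in F(cg)) \geq \pi(t)$ up to a negligible term.
\smallskip

\noindent
2)\ At a configuration with $j$ points in $E$, the law of $Q$ has density
\begin{equation*}
(1-\eta)^{j}e^{\eta V} \leq e^{\eta(V-j)}
\end{equation*}
with respect to the law of $P'$. The process $Q$ has $j < V - 2\ell\sqrt{V}$ with negligible probability, and otherwise the density is at most $e^{2/\ell}$. Also, $P \cap B(0,w)$ is empty with probability $1-o(1)$, independently of $P'$. It follows that
\begin{equation}\label{eq margin}
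\PP(P = P' \text{ and } P' \in F(cg)) \geq (1-o(1))\pi(t)
\end{equation}
up to a negligible term.
\smallskip

\noindent
3)\ For a fixed $y$, the function $s \mapsto |P \cap B(y,s)|$ is a time-changed Poisson process whose mean does not depend on $y$. Its mean increment over $[t,t+\ell^{-8}]$ is $\mu \asymp t^{n-1}\ell^{-8}$. By the exponential maximal inequality, its increments from $t$ stay within $\ell\sqrt{\mu}$ of their means on this interval, except with probability $O(e^{-c\ell^{2}})$. By the Mecke formula, this holds for $y=0$ and all $y \in P \cap B(0,t+1)$ at once, outside an event of negligible probability.

We have $\ell\sqrt{\mu} = o(g)$, and the added point $0$ contributes at most $1$ to each degree. On the event in (\ref{eq margin}), the point $0$ is then a hub.
\end{proof}

\section{Shells}

Suppose that $T$ is large, and set
\begin{equation*}
\delta = (\log T)^{-9}, \qquad \mathcal{T} = \{T, T+\delta, T+2\delta, \dots \}.
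\end{equation*}
A {\it shell} is a set $A(x,t) = \{ z \ \vert\ t \leq |z-x| \leq t+\delta \}$ with $t \in \mathcal{T}$. We only use radii $t \leq T^{\alpha}$, where $\alpha$ is fixed as $T \to \infty$. Then $\delta \leq (\log t)^{-8}$, so that a hub $x$ at $t$ is joined by leading edges to all data points in $A(x,t)$. A quantity is now negligible if it decays faster than every power of $T$.

Two shells with distinct centres {\it cross} if their middle spheres meet in an $(n-2)$-sphere of radius at least $\sqrt{T}$. Write $G$ for the graph of all leading edges of $P$.

\begin{lemma}\label{lem cross}
Fix $\alpha \geq 1$. With probability tending to $1$, any two crossing shells with centres $x,x' \in P \cap B(0,2T^{\alpha})$ and radii $t,t' \leq T^{\alpha}$ have a seed in their intersection. If so, and if $x$ and $x'$ are hubs at $t$ and $t'$, then $\{x,x'\}$ is an edge of $G^{(1)}$.
\end{lemma}

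\begin{proof}
The middle spheres have a common circle of radius at least $\sqrt{T}$, since $n \geq 3$. The intersection of the shells therefore contains at least $\sqrt{T}$ disjoint balls of radius $\delta/2$. These are seeds independently, each with probability at least $c\delta^{nm}$. For fixed shells, the probability that there is no seed is at most $\exp(-c\delta^{nm}\sqrt{T})$, which is negligible. Sum over the radii and apply the Mecke formula to the centres.

For the last claim, both hubs are adjacent to all points of the clique in the seed.
\end{proof}

Fix an open circular cone $\Omega$ with vertex $0$. A point $y \in P$ is {\it covered up to $R$} if $y \in A(x,t)$, where $t \in \mathcal{T}$, $t \leq R$, and $x \in y + \Omega$ is a hub at $t$. This depends only on $P \cap B(y,5R)$. Let $q(R)$ be the intensity of the points which are not covered up to $R$.

Shells of nearby radii can overlap heavily, as they do in Kakeya problems. We control the overlap by the $L^{2}$ method of C\'ordoba \cite{Co}, which is used for spheres in \cite{KW}.

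\begin{lemma}\label{lem cover}
For each $\Omega$ and $\epsilon > 0$, there is an $\alpha$ such that $q(T^{\alpha}) < \epsilon$ for all sufficiently large $T$.
\end{lemma}

\begin{proof}
Let $R$ be a fixed power of $T$ with $R \geq T$, and suppose that $q = q(R) \geq \epsilon$. We show that
\begin{equation}\label{eq step}
q(R^{3}) \leq q - cq^{2}
\end{equation}
for large $T$, where $c$ depends only on $n$ and $\Omega$. The lemma follows with $\alpha = 3^{j}$, for any integer $j > 1/(c\epsilon^{2})$.

Let $P_{0}$ be the set of points which are not covered up to $R$. All radii below are in $\mathcal{T} \cap [R^{2},R^{3}]$. For $y \in P$, let $Z(y)$ be the number of pairs $(x,t)$ such that $x \in y+\Omega$ is a hub at $t$ and $y \in A(x,t)$. Write $\EE^{0}$ for the mean per unit volume of a sum over $y \in P$. By stationarity, tuples of points can be counted per unit volume at any one of their members.
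\smallskip

\noindent
1)\ For fixed $x$ and $t$, the set $A = A(x,t) \cap (x-\Omega)$ has volume at least $c\delta t^{n-1}$. The mean of $|P_{0} \cap A|$ is $q\vol A$, and adding $x$ to $P$ does not change $P_{0} \cap A$.

Cut $\R^{n}$ into cubes of side $10R$, and let $Y_{i}$ count the points of $P_{0} \cap A$ in the $i^{th}$ cube. The $Y_{i}$ fall into $2^{n}$ families of independent variables, and $\sum \EE Y_{i}^{2} \leq CR^{n}\vol A$. For independent non-negative variables, the bound $e^{-u} \leq 1-u+u^{2}/2$ for $u \geq 0$ gives
\begin{equation*}
\PP\Big(\sum (Y_{i} - \EE Y_{i}) \leq -h\Big) \leq \exp\Big(-h^{2}\big/\big(2\sum \EE Y_{i}^{2}\big)\Big).
\end{equation*}
We have $t^{n-1} \geq R^{n+1}$. Thus $|P_{0} \cap A| \geq \frac{1}{2}q\vol A$, except with the negligible probability $2^{n}\exp(-c\epsilon^{2}\delta R)$. Counting at $x$, and using the Mecke formula and Lemma \ref{lem hub}, we find that
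\begin{equation}\label{eq first}
\EE^{0}(Z1_{P_{0}}) \geq c\sum_{t} t^{-n}\cdot q\delta t^{n-1} \geq cq\log R.
\end{equation}

\noindent
2)\ Suppose that $t \leq t'$. We claim that
\begin{equation}\label{eq vol}
\vol(A(x,t) \cap A(x',t')) \leq v := \frac{C\delta^{2}t^{n-2}t'}{t'-t+\delta}.
\end{equation}
If $t'-t \leq \delta$, the right side bounds the volume of a whole shell. Otherwise, shells that meet have $D = |x-x'| \geq t'-t-\delta \geq (t'-t+\delta)/3$. Write $\rho = |z-x|$ and $\rho' = |z-x'|$, and let $h \leq \rho$ be the distance from $z$ to the line through $x$ and $x'$. After integration over rotations about that line, the volume element is a constant multiple of $h^{n-3}\rho\rho' D^{-1}\,d\rho\, d\rho'$. This proves (\ref{eq vol}), since $n \geq 3$.

We have $v \geq c\delta^{2}T$. By the Poisson tail bound and the Mecke formula, intersections with more than $2v$ data points make a negligible contribution to $\EE^{0}(Z^{2})$.

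Given a hub $x'$ at $t'$, the hubs at $t$ whose shells meet $A(x',t')$ are $t$-separated and lie within $2t$ of a sphere of radius $t'$. There are at most $C(t'/t)^{n-1}$ of them. Counting at $x'$ gives
\begin{equation}\label{eq second}
\EE^{0}(Z^{2}) \leq 1 + C\sum_{t \leq t'} \frac{1}{(t')^{n}}\Big(\frac{t'}{t}\Big)^{n-1}v
\leq 1 + C\sum_{t \leq t'} \frac{\delta}{t}\cdot\frac{\delta}{t'-t+\delta} \leq C\log^{2}R.
\end{equation}

By (\ref{eq first}), (\ref{eq second}) and the Cauchy-Schwarz inequality, the points of $P_{0}$ with $Z>0$ have intensity at least $cq^{2}$. These points are covered up to $R^{3}$, and (\ref{eq step}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th 1}]
We show that $G^{(3)}$ is almost surely a complete graph. Then $P$ is a star of $G_{\infty}(P)^{(3)}$, by Lemma \ref{lem lead}.

Fix $R_{0} \geq 1$ and $\epsilon > 0$. Choose cones $\Omega_{1},\dots,\Omega_{2n+2}$ such that the angles between vectors of distinct cones are bounded away from $0$ and are at most $60^{\circ}$. By Lemma \ref{lem cover} and a union bound, there is an $\alpha$ such that the following holds with probability at least $1-\epsilon$ for large $T$. Every point of $P \cap B(0,R_{0})$ is covered up to $T^{\alpha}$ for each of the cones, and the conclusion of Lemma \ref{lem cross} holds.

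Take distinct points $y,y' \in P \cap B(0,R_{0})$. Choose hubs $x_{i} \in y + \Omega_{i}$ whose shells contain $y$ for $i \leq n+1$, and hubs $x_{i} \in y'+\Omega_{i}$ whose shells contain $y'$ for $i > n+1$.

These shells cross pairwise. To see this, let two of the centres be $x$ and $x'$, where $|x| \leq |x'|$. Let $\phi$ be the angle between them at the origin, and set $D = |x-x'| \leq 2|x'|$. The middle radii $\rho$ and $\rho'$ are within $2R_{0}$ of $|x|$ and $|x'|$, so that
\begin{align*}
(\rho+\rho')^{2} - D^{2} &= 2|x||x'|(1+\cos\phi) + O(R_{0}|x'|),\\
D^{2} - (\rho-\rho')^{2} &= 2|x||x'|(1-\cos\phi) + O(R_{0}|x'|).
\end{align*}
Both numbers are at least $c|x||x'|$ for large $T$, so the middle spheres meet. By Heron's formula the product of the two numbers is $4D^{2}h^{2}$, where $h$ is the radius of the intersection. Thus $h \geq c|x| \geq \sqrt{T}$.

It follows that
\begin{equation*}
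\{y,x_{1},\dots,x_{n+1}\}, \quad \{x_{1},\dots,x_{2n+2}\}, \quad \{x_{n+2},\dots,x_{2n+2},y'\}
\end{equation*}
are cliques of $G^{(1)}$. By $(\ast)$, the pair $\{y,y'\}$ is an edge of $G^{(3)}$. Finally, $\epsilon$ and $R_{0}$ were arbitrary.
\end{proof}

\begin{lemma}\label{lem local}
For all $R_{0}$ and $\epsilon > 0$ there is a number $K$ and a ball $B$ such that, with probability greater than $1-\epsilon$, the points of $P \cup \{0\}$ in $B(0,R_{0})$ form a clique of $G_{K}(P \cup \{0\},B)^{(3)}$.
\end{lemma}

\begin{proof}
Completeness of $G^{(3)}$ is a translation invariant event of probability $1$, so it also holds almost surely for $P \cup \{0\}$, by the Mecke formula. Each edge of $G^{(3)}$ is derived from finitely many leading edges. Let $K$ and $B$ grow.
\end{proof}

\section{High dimensions}

Lemma \ref{lem local} gives no useful bound on the size of $B$ in terms of $R_{0}$, so it cannot drive a percolation argument. In this section we find likely cliques with a short range of dependence. Constants are now absolute, and $o(1)$ refers to the limit $n \to \infty$. Set $a = 10^{-3}$ and $b = 10^{-5}$.

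Let $\omega = \vol B(0,1)$. The normalized degrees of $P$ are approximated by the centred Gaussian field $W$ on $\R^{n}$ with covariance
\begin{equation*}
\kappa(|z-z'|) = \omega^{-1}\vol(B(z,1) \cap B(z',1)).
\end{equation*}
Comparison with inscribed and circumscribed balls gives
\begin{equation*}
(1-r/2)^{n} \leq \kappa(r) \leq (1-r^{2}/4)^{n/2}
\end{equation*}
for $r \leq 2$, so that $\EE(W(z)-W(z'))^{2} \leq n|z-z'|$. By Dudley's entropy bound, $W$ has a continuous version whose expected maximum on a unit ball is $O(\sqrt{n\log n})$. See \cite{AT} for this bound, and for the inequalities of Slepian and Borell-TIS.

Write $M_{A}$ for the maximum of $W$ on a non-empty compact set $A$. The first part of the following result uses the formula for the density of a maximum from \cite{CCK}. The second is a decoupling inequality with sprinkling; compare \cite{Mu}.

\begin{lemma}\label{lem dec}
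\begin{itemize}
\item[1)] If $0 \leq \eta \leq u$, then $\PP(M_{A} > u-\eta) \leq e^{(u+1)\eta}\,\PP(M_{A} > u)$.
\item[2)] Uniformly for $1 \leq u \leq n$ and for sets $A,A'$ at distance at least $b$,
\begin{equation*}
\PP(M_{A} > u,\ M_{A'} > u) \leq (1+o(1))\,\PP(M_{A} > u)\,\PP(M_{A'} > u).
\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
By monotone convergence, we can assume that the sets are finite.
\smallskip

\noindent
1)\ The density of $M_{A}$ is $\varphi(x)H(x)$, where $\varphi$ is the standard normal density and
\begin{equation*}
H(x) = \sum_{z \in A} \PP\big(W(z') - \kappa(|z-z'|)W(z) \leq (1-\kappa(|z-z'|))x \text{ for all } z' \in A\big).
\end{equation*}
The function $H$ is non-decreasing. For $x \geq 0$, the density divided by $\PP(M_{A} > x)$ is therefore at most $\varphi(x)/\int_{x}^{\infty}\varphi \leq x+1$. Integrate over $[u-\eta,u]$.
\smallskip

\noindent
2)\ Take centred normal variables $\zeta,\zeta'$ of variance $\kappa(b)$ and a copy $\tilde{W}$ of $W$, all independent of each other and of $W$. Compare the field which is $W+\zeta$ on $A$ and $W+\zeta'$ on $A'$ with the field which is $W+\zeta$ on $A$ and $\tilde{W}+\zeta$ on $A'$. They have the same law on $A$ and the same law on $A'$, and the covariances between $A$ and $A'$ are at least as large for the second. Slepian's inequality and inclusion-exclusion give
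\begin{equation*}
\PP(M_{A}+\zeta > v,\ M_{A'}+\zeta' > v) \leq \PP(M_{A}+\zeta > v,\ \tilde{M}_{A'}+\zeta > v).
\end{equation*}
Take $\eta = n^{-2}$ and $v = u-\eta$, to obtain
\begin{equation*}
\PP(M_{A} > u,\ M_{A'} > u) \leq \PP(M_{A} > u-2\eta)\,\PP(M_{A'} > u-2\eta) + 3\,\PP(\zeta > \eta).
\end{equation*}
The last term is doubly exponentially small in $n$, while $\PP(M_{A} > u)$ and $\PP(M_{A'} > u)$ are at least $e^{-n^{2}}$. Now use part 1).
\end{proof}

Given a level $u$, say that $y$ is {\it high} if $W(y) > u$. A point $z$ is {\it marked} if $B(z,a)$ contains a high point, and any two high points of $B(z,1+2a)$ are within $5b$ of each other. Equivalently, $M_{B(z,a)} > u \geq M'_{z}$, where $M'_{z}$ is the supremum of $\min(W(y),W(y'))$ over the pairs in $B(z,1+2a)$ with $|y-y'| > 5b$.

Choose $u$ so that $p = \PP(M_{B(0,a)} > u)$ satisfies
\begin{equation*}
(a/1.1)^{n} \leq p \leq 2(a/1.1)^{n}.
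\end{equation*}
By Lemma \ref{lem dec}, the maximum has no positive atoms. There is thus an interval of such levels, and we choose one which is not an atom of $M'_{0}$. For large $n$ we have $u \geq 1$, and $u \leq n$ by the Borell-TIS inequality. Set $\mu = p\vol B(0,1.2)$.

\begin{lemma}\label{lem mark}
The following statements hold uniformly for $|v-v'| \leq 0.01$.
\begin{itemize}
\item[1)] The volume $V$ of the set of marked points in $B(v,1.2)$ satisfies $\EE(V/\mu-1)^{2} = o(1)$.
\item[2)] The pairs of marked points $z \in B(v,1.2)$, $z' \in B(v',1.2)$ with $|z-z'| \notin [1.5,1.9]$ have expected measure $O(e^{-cn})\mu^{2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first bound $p' = \PP(M_{B(0,b)} > u)$. Let $Y$ be the fraction, by volume, of the points $z \in B(0,a-b)$ for which $B(z,b)$ contains a high point. Then $\EE Y = p'$. Lemma \ref{lem dec}, applied to the pairs at distance at least $3b$, gives
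\begin{equation*}
\EE Y^{2} \leq 2(p')^{2} + p'\big(3b/(a-b)\big)^{n}.
\end{equation*}
Since $p \geq \PP(Y>0) \geq (\EE Y)^{2}/\EE Y^{2}$, it follows that $p' \leq 2p\,(3b/(a-b))^{n}$.

Suppose that $B(0,a)$ contains a high point, but that $0$ is not marked. There are two cases.

In the first case, there is a high point $y$ with $4a \leq |y| \leq 1+2a$. Then every $z \in B(y,a)$ satisfies $3a \leq |z| \leq 1+3a$ and $M_{B(z,a)} > u$. By Lemma \ref{lem dec} and Markov's inequality for the volume of such points $z$, this case has probability at most
\begin{equation*}
2p^{2}\big((1+3a)/a\big)^{n} = o(p).
\end{equation*}
Otherwise, there are high points $y,y' \in B(0,4a)$ with $|y-y'| > 5b$. The same argument, for the pairs in $B(y,b) \times B(y',b)$, bounds the probability by
\begin{equation*}
2(p')^{2}\big((4a+b)/b\big)^{2n} \leq 8p^{2}\,150^{n} = o(p).
\end{equation*}
Each point is therefore marked with probability $(1-o(1))p$, and $\EE V = (1-o(1))\mu$.

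Two points at distance at least $3a$ are both marked with probability at most $(1+o(1))p^{2}$, by Lemma \ref{lem dec}. If $z$ is marked and $y \in B(z,a)$ is high, then every marked point within $3a$ of $z$ lies in $B(y,a+5b)$. The marked pairs at distance less than $3a$, with $z \in B(v,1.2)$, thus have expected measure at most
\begin{equation*}
\mu\vol B(0,1.05\,a) \leq \mu^{2}(1.05 \cdot 1.1/1.2)^{n} \leq 0.97^{n}\mu^{2}.
\end{equation*}
It follows that $\EE V^{2} \leq (1+o(1))\mu^{2}$, which proves 1).

Outside an event of exponentially small probability, two independent uniform points of $B(0,1.2)$ have norms at least $1.19$, and the cosine of their angle lies in $[-0.1,0.1]$. Their distance is then in $[1.59,1.79]$. Statement 2) follows from this and the estimates of the last paragraph.
\end{proof}

We now imitate this construction in a data set $X$. Fix an integer $k$, and suppose given a centre $v$ and a scale $t$. A data point $x$ is high if $\deg_{t}(x) \geq k$. A point $z \in \R^{n}$ is marked if $B(z,at)$ contains a high data point, and any two high data points of $B(z,(1+2a)t)$ are within $5bt$ of each other. In that case, let $x(z)$ be the data point in $B(z,(1+2a)t)$ with largest $\deg_{t}$, with ties broken lexicographically.

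Choose marked points $z_{0},\dots,z_{n}$ of $B(v,1.2t)$ independently and uniformly, and set
\begin{equation*}
\sigma(v,t) = \{x(z_{0}),\dots,x(z_{n})\}.
\end{equation*}
Set $\sigma(v,t) = \emptyset$ if the marked points of this ball have volume $0$. The choices for distinct centres are independent. They are used only in the analysis.

Given a number $K_{0}$, say that $(v,t)$ is {\it linked} to $(v',t')$ if the sets $\sigma(v,t)$ and $\sigma(v',t')$ have $n+1$ elements each, and their union is a clique of the graph $G_{K_{0}}(X,B(v,5t))^{(1)}$.

\begin{lemma}\label{lem link}
For each $\theta > 0$ and all sufficiently large $n$, there are numbers $T$, $k$ and $K_{0}$ with the following property. For the Poisson process $P$, and whenever $0 < |v'| \leq T/100$, the pair $(0,T)$ is linked to $(v',T)$ with probability greater than $1-\theta$.
\end{lemma}

\begin{proof}
Fix a large $n$, and let $T \to \infty$. The fields
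\begin{equation*}
W_{T}(z) = \big(|P \cap B(Tz,T)| - \omega T^{n}\big)\big/\sqrt{\omega T^{n}}
\end{equation*}
converge in law to $W$, in the uniform norm on bounded sets. This follows from the central limit theorem for the Vapnik-Chervonenkis class of balls \cite{Du}, by conditioning on the number of points in a large ball. Set $k = \lfloor \omega T^{n} + u\sqrt{\omega T^{n}} \rfloor$, so that $x \in P$ is high exactly when $W_{T}(x/T) > u$.

The set $P/T$ becomes dense, $W$ is continuous, and $u$ is an atom of neither $M_{B(z,a)}$ nor $M'_{z}$. The probability that $Tz$ and $Tz'$ are marked for $P$ therefore converges to the probability that $z$ and $z'$ are marked for $W$, for all $z$ and $z'$. By bounded convergence, the estimates of Lemma \ref{lem mark} hold for the rescaled marked points of $P$ when $T$ is large, uniformly in $v'$.

By Chebyshev's inequality, both of the rescaled marked sets have volume at least $\mu/2$ with probability $1-o(1)$. The probability that this happens, while two of the $2n+2$ chosen points have distance outside $[1.5T,1.9T]$, is $O(n^{2}e^{-cn})$. The total error is less than $\theta/2$ if $n$ is large.

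Each point $x(z)$ is high, and hence lies within $(a+5b)T$ of $z$. Then $B(x(z),T+1) \subset B(z,(1+2a)T)$, so that $x(z)$ is a peak at $T$. We obtain $2n+2$ peaks in $B(0,2T)$, whose mutual distances lie in $[1.49T,1.91T]$. Their shells of radius $T$ cross pairwise.

With probability tending to $1$ as $T \to \infty$, all peaks in $B(0,2T)$ are hubs by Lemma \ref{lem hub}, and the conclusion of Lemma \ref{lem cross} holds for $\alpha = 1$. The peaks then form a clique of $G^{(1)}$. The leading edges that are used have $B(x,2s) \subset B(0,5T)$, and their degrees are at most $|P \cap B(0,5T)|$. Choose $T$, and then $K_{0}$, so that the remaining errors total less than $\theta/2$.
\end{proof}

\section{Finite data sets}

Suppose that $X = \{X_{1},\dots,X_{N}\}$ is a sample from an admissible density $f$.

The total variation distance between a binomial law with success probability $p$ and the Poisson law with the same mean is at most $p$ \cite{BH}. On a region whose probability tends to $0$, a sample can therefore be replaced by a Poisson process with an error that tends to $0$. In particular, given that $X_{1} = y \in U$, the rescaled sample
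\begin{equation}\label{eq scale}
(Nf(y))^{1/n}(X-y)
\end{equation}
converges to $P \cup \{0\}$ in total variation on bounded sets. This remains true if we also condition on $X_{2} = y' \neq y$.

\begin{proof}[Proof of Theorem \ref{th 3}]
Choose $R_{0}$ so that $B(0,R_{0})$ contains at least $j+n+1$ points of $P$ with probability at least $1-\epsilon^{2}/3$. Take $K$ from Lemma \ref{lem local}, with error $\epsilon^{2}/3$. By (\ref{eq scale}) and Fatou's lemma, the point $X_{1}$ and its $j+n+1$ nearest neighbours form a clique of $G_{K}(X)^{(3)}$ with probability at least $1-\epsilon^{2}$, for large $N$. Such a clique lies in a star. Apply Markov's inequality to the number of exceptional points.
\end{proof}

Set $\theta = 6^{-10^{9}}$, and choose $n_{0} \geq 3$ so that Lemma \ref{lem link} holds for this $\theta$ and all $n \geq n_{0}$. The numbers $T$, $k$ and $K_{0}$ then depend only on $n$. Write $r = \lceil \log_{2}N \rceil$.

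\begin{lemma}\label{lem pair}
For $n \geq n_{0}$ and $\eta > 0$, there is a $K = K(n,\eta)$ such that $\{X_{1},X_{2}\}$ is an edge of $G_{K}(X)^{(r)}$ with probability at least $1-\eta$, for all sufficiently large $N$.
\end{lemma}

\begin{proof}
Condition on $X_{1} = y$ and $X_{2} = y'$, where $y \neq y'$ in $U$. By Fatou's lemma, it suffices to show that the conditional probability of failure has upper limit at most $3\eta/4$, with $K$ independent of $y$, $y'$ and $f$.
\smallskip

\noindent
1)\ We place a grid along a path from $y$ to $y'$. Choose a smooth embedded arc $\gamma: [0,\tau] \to U$ between these points, parametrized so that
\begin{equation*}
f(\gamma)^{-1/n}/300 \leq |\gamma'| \leq f(\gamma)^{-1/n}/200.
\end{equation*}
Choose a smooth normal field $\nu$ with $|\nu| = |\gamma'|$. The map $\Phi(s,\rho) = \gamma(s) + \rho\nu(s)$ is an embedding for small $\rho$, and is conformal along $\rho = 0$. Set $h = TN^{-1/n}$, $I = \lfloor \tau/h \rfloor - 4000$ and $J = \lceil \log^{2}N \rceil$. The grid has vertices
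\begin{equation*}
v_{i,j} = \Phi((i+2000)h,jh), \qquad 0 \leq i \leq I, \quad 0 \leq j \leq J,
\end{equation*}
and the edges of the square lattice. Give a point $v \in U$ the scale $t(v) = hf(v)^{-1/n}$. Orient each edge from its lower index $v$ to its upper index $v'$, and say that it is {\it open} if $(v,t(v))$ is linked to $(v',t(v'))$.

For large $N$, this event depends only on the data in $B(v,5t(v))$ and the choices made at $v$ and $v'$. These balls avoid $y$ and $y'$, and their union has probability $O(IJ/N)$, which tends to $0$. In estimating the probability of an event for the grid, we can therefore replace the data by a Poisson process of intensity $(N-2)f$.

Two of the balls are disjoint if their indices differ by more than $4000$ in some coordinate, for large $N$. Among any $l$ edges, there are thus at least $l/10^{9}$ whose states are independent.
\smallskip

\noindent
2)\ For large $N$, every edge is open with probability at least $1-\theta$. Otherwise, take a sequence of exceptional edges, and rescale about $v$ by the factor $(Nf(v))^{1/n}$. The process converges to $P$ in total variation on bounded sets, and $(v,t(v))$ becomes $(0,T)$. Along a subsequence, $(v',t(v'))$ converges to a pair $(e,T)$ with $0 < |e| \leq T/100$.

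Almost surely no two points of $P$ have distance exactly $T$, so that the degrees in a bounded set are constant for scales near $T$. The other steps in the construction of $\sigma$ involve finitely many balls, which vary continuously. Given $P$, the law of $\sigma(v',t(v'))$ therefore converges to that of $\sigma(e,T)$ whenever the latter is non-empty. Fatou's lemma now gives a contradiction to Lemma \ref{lem link}.
\smallskip

\noindent
3)\ It follows that any $l$ given edges are all closed with probability at most $6^{-l}$. Choose an integer $H$ with $4 \cdot 2^{-H} \leq \eta/4$, and consider the two segments
\begin{equation*}
\{ v_{i,0} \ \vert\ i \leq H \}, \qquad \{ v_{i,0} \ \vert\ i \geq I-H \}.
\end{equation*}
If no open path joins them, then by planar duality there is a self-avoiding dual path which crosses only closed edges. It enters the grid between $v_{i,0}$ and $v_{i+1,0}$ for some $H \leq i < I-H$, and leaves through one of the other three sides. Its length is at least $\min(i,I-i-1,J)$.

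There are at most $3^{l}$ self-avoiding dual paths of length $l$ with a given first edge. The probability that the segments are not joined is thus at most
\begin{equation*}
2\sum_{i \geq H}2^{-i} + I\,2^{-J} \leq \eta/4 + I\,2^{-J},
\end{equation*}
and the last term tends to $0$.
\smallskip

\noindent
4)\ For $v$ in the first segment, the set $\sigma(v,t(v))$ lies in $B(y,(H+20)t(y))$, and similarly for the second segment and $y'$. Take $K \geq K_{0}$ from Lemma \ref{lem local}, with $R_{0} = (H+20)T$ and error $\eta/4$. It depends only on $n$ and $\eta$. By (\ref{eq scale}), the points of $X$ in each of these two balls form a clique of $G_{K}(X)^{(3)}$ with probability at least $1-\eta/4$, for large $N$.

Suppose that both balls give cliques, and that a self-avoiding open path joins the segments. Each edge of the path supplies a clique of $G_{K}(X)^{(1)}$. We obtain a chain of $O(N^{1/n}\log^{2}N)$ cliques of $G_{K}(X)^{(3)}$, in which consecutive members share $n+1$ vertices. The first contains $y$ and the last contains $y'$.

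By $(\ast)$ and induction, a union of at most $2^{l}$ consecutive members is a clique of $G_{K}(X)^{(3+l)}$. Thus $\{y,y'\}$ is an edge of $G_{K}(X)^{(r)}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th 2}]
1)\ Assume that $\epsilon < 1$, and apply Lemma \ref{lem pair} with $\eta = \epsilon^{2}/(4(n+1)^{2})$. The points $X_{1},\dots,X_{n+1}$ form a clique of $G_{K}(X)^{(r)}$, except with probability $\epsilon/4$. The expected number of other points which are not adjacent to all of them is at most $(n+1)\eta N$. By Markov's inequality, the graph has a star with at least $(1-\epsilon)N$ points with probability at least $1-\epsilon/2$.
\smallskip

\noindent
2)\ Run $r$ rounds of the procedure of Lemma \ref{lem decode} on the approximate squared lengths, and return a largest star. The procedure tests whether two squared lengths are equal, tests whether a Cayley-Menger determinant vanishes, and inverts Gram matrices $M$.

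The exact value of each quantity tested, and of each $\det M$, is the value of a polynomial at a tuple of boundedly many distinct sample points. The polynomials come from a finite list, which depends only on $n$. For each non-zero polynomial $Q$ on the list there are constants $c>0$ and $C$, with $c$ depending only on $n$, such that $\PP(|Q| \leq \xi) \leq C\xi^{c}$ for all $\xi>0$. This follows from \cite{CW}, because $f$ and $U$ are bounded. A union bound gives an $A_{1} = A_{1}(n)$ such that, with probability tending to $1$, all of the non-zero values have absolute value at least $N^{-A_{1}}$.

On this event, comparison with $N^{-A_{1}}/2$ answers each test correctly, as long as the errors in the squared lengths are below a sufficiently small fixed power of $N$. All distances are bounded. By (\ref{eq tri}), one round then multiplies the error by at most $N^{A_{2}}$, for some $A_{2} = A_{2}(n)$. The same is true of the final computation of coordinates by Cholesky factorization. The total loss is a factor $N^{A_{2}(r+1)}$, so that $O(\log^{2}N)$ digits suffice, for both the input and the arithmetic.

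Repeated lengths are recognized and discarded, so that every list has at most $N^{2}$ members. Each round examines arrays of bounded size from such a list, and takes polynomial time.
\end{proof}

\noindent
{\bf Remark}:\ A fixed number of trees cannot determine the whole sample. Fix $K$ and a finite $0.01$-net of the unit sphere. Suppose that $X \cap B(0,2)$ consists of one point $y \in B(0,0.01)$, together with a group of $K+1$ points within $0.01$ of each member of the net.

The point $y$ is not among the $K$ nearest neighbours of any other point, so that it has no effect on the other vertices of $L_{s,k}(X)$ for $1 \leq k \leq K$. If $y$ is a vertex, then $s > 0.9$, and all of the groups lie in one component of $L_{s,k}(X \setminus \{y\})$. That component contains all neighbours of $y$ in $L_{s,k}(X)$, and there is at least one. Inclusion therefore induces isomorphisms
\begin{equation*}
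\Br_{k}(X \setminus \{y\}) \cong \Br_{k}(X), \qquad 1 \leq k \leq K,
\end{equation*}
which preserve scales, wherever $y$ is in its small ball.

This pattern has positive probability for $P \cup \{0\}$. By (\ref{eq scale}), a rescaled copy surrounds a positive expected fraction of the points of a large sample. The number $K$ of Theorem \ref{th 2} must therefore tend to infinity as $\epsilon \to 0$.

\end{document}
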